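\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Op}{\mathcal{O}_p}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{D}}\newcommand{\bE}{\bm{E}}\newcommand{\bF}{\bm{F}}
\newcommand{\bI}{\bm{I}}\newcommand{\bL}{\bm{L}}\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}\newcommand{\bR}{\bm{R}}\newcommand{\bS}{\bm{S}}
\newcommand{\bU}{\bm{U}}\newcommand{\bV}{\bm{V}}\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}\newcommand{\bY}{\bm{Y}}\newcommand{\bZ}{\bm{Z}}
\newcommand{\ba}{\bm{a}}\newcommand{\bb}{\bm{b}}\newcommand{\bc}{\bm{c}}
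\newcommand{\bu}{\bm{u}}
\newcommand{\beps}{\bm{\epsilon}}\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bpsi}{\bm{\psi}}\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bXi}{\bm{\Xi}}\newcommand{\bTheta}{\bm{\Theta}}

\begin{document}

\title{A Short Proof of the Convergence Rate for Treatment Effect Estimation
with Unobserved and Heterogeneous Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hidden variables can both confound a treatment and modify its effect. For a
multivariate response regression with both features, \citet{JN} proposed a
debiased estimator and bounded its squared error per response by a parametric
term plus an approximation error. We give a short proof of this bound for any
fixed number of covariates. The estimator projects out the leading eigenvectors
of several matrices. We bound the signal that survives this projection, which can
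be summed over the matrices. One use of Weyl's inequality then replaces the two
rounds of Davis--Kahan bounds in the original argument and avoids an incorrect
eigenvalue estimate. The original proof relies on four regularity conditions that
are missing from its statement. We make them explicit and show that the bound is
false if any one of them is omitted.
\end{abstract}

\section{Introduction}

Least squares is biased when unobserved variables affect both the treatment and
the response. If many responses share the same hidden variables, their covariance
carries information that can be used to reduce this bias. Surrogate variable
analysis is built on this observation \citep{LS,WZHO,LSWZ}. In particular,
\citet{BNX} estimated the loading space of the hidden variables from regression
residuals and projected it out of the responses.

\citet{JN} extended the projection method to the model
\begin{equation}\label{eq:model}
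\bY=\bA^T\bX+\bB^T\bZ+\sum_{j=1}^p\bC_j^TX_j\bZ+\bE .
\end{equation}
Here $\bY\in\RR^m$ and $\bX\in\RR^p$ are observed, $\bZ\in\RR^K$ is hidden, and
$\bE$ is a centered noise vector independent of $(\bX,\bZ)$. Their main result,
Theorem~1, is a rate of convergence for an estimator of $\bA$ based on $n$ i.i.d.\
observations. Their proof, the only one we know of, is written for $p=1$. It
expands products of residuals entry by entry and applies the Davis--Kahan theorem
of \citet{YWS} to each estimated loading space. It then applies that theorem again
to the sum of the resulting projectors, which requires a further eigengap.

In this paper we prove the same rate for the same estimator without comparing any
individual loading space with its estimate. If the $K$ leading eigenvectors of
$\hat\bM_j$ are projected out, what remains of a rank $K$ positive semidefinite
matrix $\bM_j$ has norm at most $2\|\hat\bM_j-\bM_j\|_{op}$. We add these bounds
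over $j$ and divide once, by the smallest nonzero eigenvalue of $\sum_j\bM_j$. The
entrywise expansion is replaced by a single norm inequality, valid for every $p$.
Beyond elementary linear algebra, the proof uses only Weyl's inequality, Markov's
inequality and the law of large numbers.

For a single matrix, gap-free bounds of this kind are standard in low-rank
approximation; see \citet{AM} and \citet{DI}. Passing from unexplained signal to
subspace distance is also familiar in principal component analysis \citep{VL,RW}.
Our contribution is to sum before making that passage. The final division of the
error into three terms, and the bound on the approximation term, follow
\citet{JN} and are proved again here.

Section~\ref{sec:method} recalls the estimator, Section~\ref{sec:theory} states
the theorem and discusses its hypotheses, and Section~\ref{sec:hetero} records a
consequence for general noise. The whole proof of the theorem is
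Appendix~\ref{app:main}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{op}$ and
$\|\cdot\|_F$ for the operator and Frobenius norms. The eigenvalues of a symmetric
matrix are $\lambda_1\ge\lambda_2\ge\cdots$, and leading eigenvectors refer to
this order. Weyl's inequality states that
$|\lambda_k(\hat\bM)-\lambda_k(\bM)|\le\|\hat\bM-\bM\|_{op}$ for symmetric
$\bM,\hat\bM$ and all $k$ \citep{SS}. All projectors are orthogonal, and
$\bP^\perp=\bI_m-\bP$. The constants in $\lesssim$, $\asymp$ and $\Op$ do not
depend on $n$, $m$ or $K$.

\section{The Debiased Estimator}\label{sec:method}

Put $X_0=1$ and $\bC_0=\bB$. Let $\bar\bX$ list the monomials $X_j$ and $X_jX_k$
for $1\le j\le k\le p$, and let $\bV=(1,\bar\bX^T)^T$. With
$\bpsi=\{\EE(\bX\bX^T)\}^{-1}\EE(\bX\bZ^T)$ and $\bW=\bZ-\bpsi^T\bX$, model
\eqref{eq:model} becomes
\begin{equation}\label{eq:mean}
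\bY=\bL^T\bar\bX+\beps,\qquad \beps=\sum_{j=0}^pX_j\bC_j^T\bW+\bE,
\end{equation}
for a deterministic matrix $\bL$. When $\bm\Sigma_W=\Cov(\bW\mid\bX)$ is
nonrandom,
\begin{equation}\label{eq:cov}
\Cov(\beps\mid\bX)=\sum_{j,k=0}^pX_jX_k\,\bC_j^T\bm\Sigma_W\bC_k+\Cov(\bE)
\end{equation}
is linear in $\bV$. Write $\bM_j=\bC_j^T\bm\Sigma_W\bC_j$. The constant term of
\eqref{eq:cov} is $\bphi_0=\bM_0+\Cov(\bE)$, and for $j\ge1$ the coefficient of
$X_j^2$ is $\bphi_j=\bM_j$.

Let $r=(p+1)K$ and $\bD^T=(\bC_0^T,\dots,\bC_p^T)\in\RR^{m\times r}$, and let
$\bP$ be the projector onto the range of $\bD^T$. Since $\bP^\perp\bC_j^T=0$ for
every $j$,
\begin{equation}\label{eq:proj}
\bP^\perp\bY=\bP^\perp(\bA^T\bX+\bE)=\bP^\perp(\bA^T\bX+\beps).
\end{equation}
Algorithm~\ref{alg} estimates $\bP$ and then fits this regression.

\begin{algorithm}[ht]
\caption{The estimator of \citet{JN}}\label{alg}
\textbf{Input:} observations $(\bY_i,\bX_i)_{i=1}^n$ and the rank $K$.
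\begin{enumerate}
\item Regress $\bY_i$ on $\bar\bX_i$ by least squares to obtain $\hat\bL$.
\item Form the residuals $\hat\beps_i=\bY_i-\hat\bL^T\bar\bX_i$.
\item Regress $\hat\beps_i\hat\beps_i^T$ on $\bV_i$. Let $\hat\bphi_0$ be the
intercept and $\hat\bphi_j$ the coefficient of $X_j^2$ for $j\ge1$.
\item Let $\hat\bU_j$ hold $K$ leading orthonormal eigenvectors of the symmetric
matrix $\hat\bphi_j$. Let $\hat\bP$ be the projector onto the first $r$ left
singular vectors of $(\hat\bU_0,\dots,\hat\bU_p)$.
\item Regress $\hat\bP^\perp\bY_i$ on $\bX_i$ to obtain
$\hat\bTheta\in\RR^{p\times m}$.
\end{enumerate}
\end{algorithm}

The matrix $(\hat\bU_0,\dots,\hat\bU_p)$ has exactly $r$ columns, so the SVD in
step 4 discards nothing. Thus $\hat\bP$ has rank $r$ and its range contains the
columns of every $\hat\bU_j$. This is all we use about the SVD, and it holds
however ties are resolved.

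\section{Theoretical Results}\label{sec:theory}

We let $n\to\infty$ with $p$ and the law of $\bX$ fixed. Everything else,
including $m$ and $K$, may depend on $n$. The three assumptions of \citet{JN} are
as follows.

\begin{assumption}\label{a1}
The matrix $\bm\Sigma_W$ is nonrandom and nonsingular, and
$\Cov(\bE)=\sigma^2\bI_m$.
\end{assumption}

\begin{assumption}\label{a2}
The matrix $\EE(\bar\bX\bar\bX^T)$ is positive definite, each $X_j$ has a finite
sixth moment, and with $\bXi=\beps\beps^T-\Cov(\beps\mid\bX)$,
\[
\max_k\EE(\|\bar\bX\|^2\epsilon_k^2)\lesssim1,\qquad
\max_{k,l}\EE(\|\bar\bX\|^2\Xi_{kl}^2)\lesssim1 .
\]
\end{assumption}

\begin{assumption}\label{a3}
We have $\lambda_K(\bM_j)\asymp m$ for $0\le j\le p$. The matrix $\bD$ has rank
$r$, and $\lambda_D:=\lambda_r(\bD^T\bD)\asymp m$.
\end{assumption}

The original proof also uses the following four conditions, although the original
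statement does not list them.
\begin{enumerate}
\item[(a)] \emph{$\EE(\bW\mid\bX)=0$.}

This is equivalent to equation (2.2) of \citet{JN}, which equates
$\EE(\beps\beps^T\mid\bX)$ with the right side of \eqref{eq:cov}.

\item[(b)] \emph{Assumption~\ref{a2} includes the intercept, that is, it holds
with $\bV$ in place of $\bar\bX$.}

Their proof applies the assumption to step 3, whose regressor is $\bV$.

\item[(c)] \emph{Either $\lambda_K(\bm\Sigma_W)\gtrsim1$ or
$\lambda_r(\sum_{j}\bP_j)\gtrsim1$, where $\bP_j$ projects onto the range of
$\bC_j^T$.}

The first alternative is automatic if $\bm\Sigma_W$ does not change with $n$.
Their proof asserts the second, with lower bound $1$. That assertion is incorrect
in general: for $p=K=1$ the eigenvalue is $1-|\cos\theta|$, where $\theta$ is the
angle between $\bB$ and $\bC_1$.

\item[(d)] \emph{$\|n^{-1}\sum_i\bX_i\bY_i^T\|_F^2=\Op(m)$.}

This bound is used in their analysis of step 5. It holds whenever
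$\EE\|\bY\|^2\lesssim m$.
\end{enumerate}

\begin{theorem}[\citealp{JN}, Theorem 1]\label{thm}
Let Assumptions~\ref{a1}--\ref{a3} hold, together with the implicit conditions
(a)--(d), and put $\eta=\|\bD\bA^T\|_F^2/(Km)$. Then the output of
Algorithm~\ref{alg} obeys
\begin{equation}\label{eq:rate}
\frac1m\|\hat\bTheta-\bA\|_F^2=\Op\Big(\frac1n+\frac Km\,\eta\Big).
\end{equation}
\end{theorem}

No relation between $m$ and $n$ is required. Stating (a)--(d) excludes no case in
which the original argument is valid, and no proof can simply omit one of them.

\begin{proposition}\label{prop}
For each of (a)--(d) there is a sequence of models that satisfies
Assumptions~\ref{a1}--\ref{a3} and the other three conditions, but violates
\eqref{eq:rate}.
\end{proposition}

We close with a comment on $K$, which \citet{JN} allow to diverge. Our proof never
uses a bound on $K$, but Assumptions~\ref{a1}--\ref{a3} themselves imply one.
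Indeed, $(X_1X_j)_{0\le j\le p}$ is a subvector of $\bar\bX$, so \eqref{eq:cov}
gives
\[
m\gtrsim\EE(X_1^2\|\beps\|^2)
\ge\EE\Big\|\sum_{j=0}^pX_1X_j\bm\Sigma_W^{1/2}\bC_j\Big\|_F^2
\gtrsim\sum_{j=0}^p\tr\bM_j\gtrsim Km .
\]
To accommodate a growing $K$, one can relax the two displayed bounds in
Assumption~\ref{a2} and (b) to $\tau$ and $\tau^2$, for a sequence $\tau\ge1$.
The same proof then gives \eqref{eq:rate} with $\tau^2/n$ in place of $1/n$.

\section{Extension to General Noise Covariance}\label{sec:hetero}

Homoscedasticity enters the proof only when $\sigma^2\bI_m$ is subtracted from
$\hat\bphi_0$. Subtracting another multiple of the identity gives the following.

\begin{corollary}\label{cor}
Keep the hypotheses of Theorem~\ref{thm} except for $\Cov(\bE)=\sigma^2\bI_m$,
and put $\kappa=\min_{s\in\RR}\|\Cov(\bE)-s\bI_m\|_{op}$. Then the output of
Algorithm~\ref{alg} obeys
\[
\frac1m\|\hat\bTheta-\bA\|_F^2
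=\Op\Big(\frac1n+\frac Km\,\eta+\frac{\kappa^2}{m^2}\Big).
\]
\end{corollary}

Theorem 2 of \citet{JN}, which we do not reprove, concerns a different estimator
based on HeteroPCA \citep{ZCW}. Its last term is $\bar\eta/m^2$, where $\bar\eta$
is the sum of the squared off-diagonal entries of $\Cov(\bE)$. The diagonal
entries are bounded by (b), so $\kappa^2\lesssim1+\bar\eta$. Hence
Algorithm~\ref{alg} already attains that rate when $n\lesssim m^2$.

\begin{thebibliography}{99}
\bibitem[Achlioptas and McSherry(2007)]{AM}
D.~Achlioptas and F.~McSherry. Fast computation of low-rank matrix
approximations. \emph{Journal of the ACM}, 54(2), 2007.

\bibitem[Bing et~al.(2022)]{BNX}
X.~Bing, Y.~Ning, and Y.~Xu. Adaptive estimation in multivariate response
regression with hidden variables. \emph{Annals of Statistics}, 50(2):640--672,
2022.

\bibitem[Drineas and Ipsen(2019)]{DI}
P.~Drineas and I.~C.~F. Ipsen. Low-rank matrix approximations do not need a
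singular value gap. \emph{SIAM Journal on Matrix Analysis and Applications},
40(1), 2019. arXiv:1801.00670.

\bibitem[Jiang and Ning(2022)]{JN}
K.~Jiang and Y.~Ning. Treatment effect estimation with unobserved and
heterogeneous confounding variables. arXiv:2207.14439, 2022.

\bibitem[Lee et~al.(2017)]{LSWZ}
S.~Lee, W.~Sun, F.~A. Wright, and F.~Zou. An improved and explicit surrogate
variable analysis procedure by coefficient adjustment. \emph{Biometrika},
104(2):303--316, 2017.

\bibitem[Leek and Storey(2007)]{LS}
J.~T. Leek and J.~D. Storey. Capturing heterogeneity in gene expression studies
by surrogate variable analysis. \emph{PLoS Genetics}, 3(9):e161, 2007.

\bibitem[Rei{\ss} and Wahl(2020)]{RW}
M.~Rei{\ss} and M.~Wahl. Nonasymptotic upper bounds for the reconstruction error
of PCA. \emph{Annals of Statistics}, 48(2), 2020. arXiv:1609.03779.

\bibitem[Stewart and Sun(1990)]{SS}
G.~W. Stewart and J.-G. Sun. \emph{Matrix Perturbation Theory}. Academic Press,
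1990.

\bibitem[Vu and Lei(2013)]{VL}
V.~Q. Vu and J.~Lei. Minimax sparse principal subspace estimation in high
dimensions. \emph{Annals of Statistics}, 41(6):2905--2947, 2013.

\bibitem[Wang et~al.(2017)]{WZHO}
J.~Wang, Q.~Zhao, T.~Hastie, and A.~B. Owen. Confounder adjustment in multiple
hypothesis testing. \emph{Annals of Statistics}, 45(5):1863--1894, 2017.

\bibitem[Yu et~al.(2015)]{YWS}
Y.~Yu, T.~Wang, and R.~J. Samworth. A useful variant of the Davis--Kahan theorem
for statisticians. \emph{Biometrika}, 102(2):315--323, 2015.

\bibitem[Zhang et~al.(2022)]{ZCW}
A.~R. Zhang, T.~T. Cai, and Y.~Wu. Heteroskedastic PCA: algorithm, optimality,
and applications. \emph{Annals of Statistics}, 50(1):53--80, 2022.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm}}\label{app:main}

\begin{proof}
For $\bS\in\{\bX,\bar\bX,\bV\}$, denote the least squares coefficient of responses
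$\bxi_i$ on $\bS_i$ by
\[
\beta_{\bS}(\bxi)=\Big(\frac1n\sum_i\bS_i\bS_i^T\Big)^{-1}
\frac1n\sum_i\bS_i\bxi_i^T,
\]
where matrix responses are read as vectors. By (b) and the law of large numbers,
the inverse exists and has bounded norm with probability tending to one. If the
pairs $(\bS_i,\bxi_i)$ are i.i.d.\ with $\EE(\bS\bxi^T)=0$, then
$\EE\|n^{-1}\sum_i\bS_i\bxi_i^T\|_F^2=n^{-1}\EE(\|\bS\|^2\|\bxi\|^2)$. By (a), both
$\beps$ and $\bXi$ have mean zero given $\bX$. Thus (b) and Markov's inequality
yield
\begin{equation}\label{eq:ls}
\|\beta_{\bS}(\beps)\|_F=\Op(\sqrt{m/n}),\qquad
\|\beta_{\bV}(\bXi)\|_F=\Op(m/\sqrt n).
\end{equation}

\emph{Steps 1--3.} Let $d=\|\hat\bL-\bL\|_F=\|\beta_{\bar\bX}(\beps)\|_F$ and
$\bR_i=\hat\beps_i\hat\beps_i^T-\beps_i\beps_i^T$. Since
$\|\hat\beps_i-\beps_i\|\le d\|\bV_i\|$,
\[
\frac1n\sum_i\|\bV_i\|\,\|\bR_i\|_F
\le\frac{2d}n\sum_i\|\bV_i\|^2\|\beps_i\|+\frac{d^2}n\sum_i\|\bV_i\|^3
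=\Op(m/\sqrt n).
\]
Here we used \eqref{eq:ls}, $\EE\|\bV\|^3<\infty$, and
$\EE(\|\bV\|^2\|\beps\|)\lesssim\sqrt m$, which follows from (b) by
Cauchy--Schwarz. Hence $\|\beta_{\bV}(\bR)\|_F=\Op(m/\sqrt n)$. The response in
step 3 is $\Cov(\beps_i\mid\bX_i)+\bXi_i+\bR_i$, and its first term is fitted
exactly, by \eqref{eq:cov}. Therefore
\begin{equation}\label{eq:phi}
\|\hat\bphi_j-\bphi_j\|_F\le\|\beta_{\bV}(\bXi)\|_F+\|\beta_{\bV}(\bR)\|_F
=\Op(m/\sqrt n),\qquad 0\le j\le p.
\end{equation}

\emph{Step 4.} The matrix $\bM=\sum_j\bM_j$ has the same range as $\bP$. In the
semidefinite order it dominates both $\lambda_K(\bm\Sigma_W)\bD^T\bD$ and
$\{\min_j\lambda_K(\bM_j)\}\sum_j\bP_j$, so $\lambda_r(\bM)\gtrsim m$ by (c) and
Assumption~\ref{a3}. Put $\hat\bM_0=\hat\bphi_0-\sigma^2\bI_m$, which has the same
leading eigenvectors as $\hat\bphi_0$, and $\hat\bM_j=\hat\bphi_j$ for $j\ge1$.
Then $\hat\bM_j-\bM_j=\hat\bphi_j-\bphi_j$, so \eqref{eq:phi} and
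Lemma~\ref{lem} below give
\begin{equation}\label{eq:P}
\|\hat\bP-\bP\|_{op}=\Op(n^{-1/2}).
\end{equation}

\emph{Step 5.} Let $\hat\bF=\beta_{\bX}(\bY)$, so that
$\hat\bTheta=\hat\bF\hat\bP^\perp$, and $\|\hat\bF\|_F=\Op(\sqrt m)$ by (d).
Equation \eqref{eq:proj} gives
$\hat\bF\bP^\perp=\{\bA+\beta_{\bX}(\beps)\}\bP^\perp$, whence
\[
\hat\bTheta-\bA=\hat\bF(\bP-\hat\bP)+\beta_{\bX}(\beps)\bP^\perp-\bA\bP .
\]
The first two terms have squared Frobenius norm $\Op(m/n)$, by \eqref{eq:P} and
\eqref{eq:ls}. For the third,
\[
\|\bA\bP\|_F^2=\tr\{\bA\bD^T(\bD\bD^T)^{-1}\bD\bA^T\}
\le\|\bD\bA^T\|_F^2/\lambda_D\lesssim K\eta .
\]
Dividing by $m$ proves \eqref{eq:rate}.
\end{proof}

\begin{lemma}\label{lem}
Let $\bM_0,\dots,\bM_p$ be positive semidefinite matrices of rank $K$. Suppose
that their sum $\bM$ has rank $r$, and let $\bP$ project onto its range. Let
$\hat\bM_0,\dots,\hat\bM_p$ be symmetric, and let $\hat\bP$ be a rank $r$
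projector whose range contains $K$ leading orthonormal eigenvectors of each
$\hat\bM_j$. Then
\[
\|\hat\bP-\bP\|_{op}\le\frac4{\lambda_r(\bM)}\sum_{j=0}^p\delta_j,
\qquad\text{where }\delta_j=\|\hat\bM_j-\bM_j\|_{op}.
\]
\end{lemma}

\begin{proof}
The range of $\hat\bP^\perp$ is orthogonal to the $K$ leading eigenvectors of
$\hat\bM_j$, and $\lambda_k(\bM_j)=0$ for $k>K$. By Weyl's inequality,
$\|\hat\bM_j\hat\bP^\perp\|_{op}\le\max_{k>K}|\lambda_k(\hat\bM_j)|\le\delta_j$.
Consequently
\[
\lambda_r(\bM)\,\|\bP\hat\bP^\perp\|_{op}\le\|\bM\hat\bP^\perp\|_{op}
\le\sum_j\|\bM_j\hat\bP^\perp\|_{op}\le2\sum_j\delta_j .
\]
Finally, $\bP-\hat\bP=\bP\hat\bP^\perp-\bP^\perp\hat\bP$, and the two terms have
the same norm. Indeed, if $\bU$ and $\hat\bU$ are orthonormal bases of the two
ranges, both squared norms equal $1-s^2$, where $s$ is the least singular value of
the square matrix $\bU^T\hat\bU$.
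\end{proof}

\section{Proof of Corollary~\ref{cor}}

\begin{proof}
In step 4 take $\hat\bM_0=\hat\bphi_0-s\bI_m$, with $s$ attaining $\kappa$. Then
$\delta_0\le\|\hat\bphi_0-\bphi_0\|_F+\kappa$, so the bound in \eqref{eq:P}
becomes $\Op(n^{-1/2}+\kappa/m)$. Insert this bound in step 5.
\end{proof}

\section{Proof of Proposition~\ref{prop}}

The examples below play no part in the proof of Theorem~\ref{thm}.

\begin{proof}
Let $p=K=1$, and let $m\to\infty$ through multiples of $4$ with $m=o(n)$. Choose
pairwise orthogonal $\ba,\bb,\bc\in\{\pm1\}^m$. Each example modifies the
following model: $(\bA,\bB,\bC_1)=(\ba^T,\bb^T,\bc^T)$, the covariate $X$ is
uniform on $\{-1,0,1\}$, $Z\sim N(0,1)$ and $\bE\sim N(0,\bI_m)$, all independent.
Any nonunique choice in step 4 is made uniformly at random.

In every example $\bpsi=0$ and $\eta=0$. Since $\hat\bTheta\hat\bP=0$, the bound
\eqref{eq:rate} would imply
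\begin{equation}\label{eq:contra}
\|\bA\hat\bP\|_F\le\|\hat\bTheta-\bA\|_F=o_p(1).
\end{equation}
We use three facts. First, $\hat\bP$ is a function of $(X_i,\beps_i)_{i\le n}$
and the tie-breaking, and it rotates with the $\beps_i$. Second, if $\bu$ is
uniform on the unit sphere of a subspace that contains $\ba$ and has dimension at
least $m-2$, then $(\ba^T\bu)^2$ converges in law to $\chi^2_1$. So
\eqref{eq:contra} fails if the range of $\hat\bP$ contains such a $\bu$. Third, in
the three-point design step 3 is saturated and $\bar\bX$ vanishes at $X=0$. Once
all three values have been observed, $\hat\bphi_0$ is therefore the average of
$\beps_i\beps_i^T$ over $\{i:X_i=0\}$.

\emph{Without (a).} Take $X\sim N(0,1)$ and $Z=g(X)+G$, with $G\sim N(0,1)$
independent of $X$. Here $g$ is a nonzero continuous function supported on
$[-1/2,1/2]$, with $\EE\{g(X)X^k\}=0$ for $k=1,2,3$. Then
$\EE(\bar\bX\beps^T)=0$. The proof of \eqref{eq:phi} applies with the population
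regression of $\beps\beps^T$ on $\bV$ in place of \eqref{eq:cov}. It gives
$\delta:=\|\hat\bphi_1-\bphi^*\|_{op}=o_p(m)$, where
\[
\bphi^*=\tfrac12\EE\{(X^2-1)\beps\beps^T\}
=\bc\bc^T-\tfrac12\EE\{(1-X^2)g(X)^2(\bb+X\bc)(\bb+X\bc)^T\}.
\]
Multiplying $g$ by a large constant ensures $\bphi^*\preceq-m\bP$, while
$\lambda_1(\bphi^*)=0$. Hence
$-m\|\bP\hat\bU_1\|^2\ge\hat\bU_1^T\bphi^*\hat\bU_1\ge-2\delta$, and
$\|\bP^\perp\hat\bU_1\|\to1$ in probability. By rotation invariance the direction
of $\bP^\perp\hat\bU_1$ is uniform in $\{\bb,\bc\}^\perp$. Thus
$(\ba^T\hat\bU_1)^2$ converges in law to $\chi_1^2$, contrary to
\eqref{eq:contra}.

\emph{Without (b).} Given $X=0$, let $Z$ equal $\pm n$ with probability
$1/(2n^2)$ each, and $0$ otherwise. Its conditional mean and variance are
unchanged, and Assumption~\ref{a2} still holds because $\bar\bX=0$ at $X=0$. With
probability tending to one, $Z_i=0$ whenever $X_i=0$. On this event $\hat\bphi_0$
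is an average of the matrices $\bE_i\bE_i^T$, so $\hat\bU_0$ is uniform on the
unit sphere of $\RR^m$ and \eqref{eq:contra} fails.

\emph{Without (c).} Take $Z\sim N(0,n^{-2})$, $\bB=n\bb^T$ and
$\bC_1=n\bb^T+\bc^T$. Then $\lambda_1(\bM_j)\asymp m$. The matrix $\bD\bD^T/m$ has
determinant $n^2$ and trace $2n^2+1$, so $\lambda_D/m\to1/2$. The error
$\beps=nZ(1+X)\bb+XZ\bc+\bE$ satisfies all the moment conditions. Deleting the
term $XZ\bc$ changes the law of the sample by a Kullback--Leibler divergence of at
most $\frac n2\EE\|XZ\bc\|^2\le m/(2n)\to0$. By Pinsker's inequality we may delete
it. The law of $\hat\bP$ is then invariant under orthogonal maps fixing $\bb$. Its
range is a plane, and so contains unit vectors orthogonal to $\bb$. One of these,
chosen uniformly, is uniform on the unit sphere of $\bb^\perp$, and
\eqref{eq:contra} fails.

\emph{Without (d).} With probability tending to one, at least $m$ of the $X_i$
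vanish and all three values occur. Given such a design, $\hat\bphi_0$ has a scaled
Wishart density, so $\ba^T\hat\bU_0\ne0$ almost surely. Neither the law of
$\hat\bU_0$ nor the remaining hypotheses involve $\bA$. Take $\bA=t_n\ba^T$, with
$t_n$ so large that $t_n|\ba^T\hat\bU_0|\ge1$ with probability at least $1/2$ for
all large $n$. This contradicts \eqref{eq:contra}.
\end{proof}

\end{document}
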